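# Synchrony of planar limit-cycle oscillators under random impulses is decided by the Lyapunov exponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Identical uncoupled planar oscillators receiving a common train of additive random impulses are analyzed without phase reduction. The vector field is smooth, satisfies a dissipativity condition, and has a hyperbolic limit cycle that attracts everything outside a bounded set. For Poissonian impulses of any rate and any bounded nonzero size, it is proved that permanent clusters never form and that the sign of the Lyapunov exponent $\lambda$ decides the global behavior. The oscillators synchronize exponentially if $\lambda<0$, synchronize intermittently if $\lambda=0$, and desynchronize with unique pair statistics if $\lambda>0$. The same holds with an arbitrarily long dead time between impulses, if the field is analytic and the cycle attracts all but one point. No genericity or controllability condition is assumed: these conditions are derived from the fact that a long burst has a phase map of degree zero. In higher dimensions a sufficient condition for synchrony is given, together with an example showing that the planar theorem does not extend.

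## I. Introduction

A neuron given the same fluctuating current on repeated trials tends to fire at the same moments [1]. Equivalently, identical oscillators with no coupling tend to synchronize when they share a random input. Teramae and Tanaka [2] explained this for weak white noise, and Nakao, Arai, Nagai, Tsubo and Kuramoto [3] for random impulses. Both works reduce the oscillator to its phase and show that a Lyapunov exponent $\lambda$ is negative. In Ref. [3], strong impulses are also seen to desynchronize.

The exponent only describes oscillators that are already close. Reference [3] argues informally that chance encounters then collect the whole ensemble, but this step can fail. In general a negative exponent gives only finitely many clusters [4], and the phase model has permanent clusters when its response has a rotational symmetry [5–7]. The phase model also ignores bursts of impulses, which Lin and Young [8] identified as a possible source of chaos.

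There is a general theory of the passage from local to global behavior. For $\lambda<0$, synchrony follows if the noise can bring any two points together [7,9]. Baxendale and Stroock, and Baxendale [10], classified the two-point motion of non-degenerate diffusions by the sign of $\lambda$. Goverse, Homburg and Lamb [11] did so for a class of random circle maps. These results need hypotheses ensuring that the noise can steer pairs of points and, beyond one dimension, tangent vectors. When the impulses have one size and one direction, so that only their timing is random, those hypotheses are the main difficulty. They are usually checked model by model.

In this paper we show that in the plane they hold without exception, for a topological reason. A long burst carries the cycle away from the phase singularity and produces Winfree's type 0 resetting [12]. We derive every required non-degeneracy from this fact. For analytic oscillators the bursts need not even be possible, because analytic continuation in the waiting times carries the conclusion to arbitrarily sparse trains. The probabilistic part of our proof adapts the strategy of Ref. [10]. The mean-value argument for phase differences appears, for the phase model, in Ref. [7]. Buescu and Oliveira [13] use a winding number for a different question, the locking of two oscillators that kick each other weakly.

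Section II gives the model, the results and examples. Section III studies bursts, and Sec. IV treats a dead time. Section V proves the planar theorem. Section VI treats higher dimensions, and Sec. VII is a summary.

## II. Synchronization by common impulses

### A. General model

Each oscillator obeys
$$\dot x=F(x)+\sum_n e_n\,\delta(t-t_n),\qquad x\in\mathbb R^d .$$
Let $\varphi_t$ be the flow of $F$ and $T_n=t_{n+1}-t_n$. The state just before the $n$-th impulse satisfies
$$x_{n+1}=\varphi_{T_n}(x_n+e_n).\tag{1}$$
The sequences $(e_n)$ and $(T_n)$ are i.i.d. and independent of each other. We always assume the following.

**(H1)** The law $Q$ of $e_n$ has bounded support and is not concentrated at $0$. The intervals are positive and have a finite exponential moment. On some half-line $(T_*,\infty)$, $T_*\ge0$, their law has a positive continuous density.

**(H2)** $F$ is $C^\infty$. There are $c,C>0$ and a smooth function $W\ge1$, with bounded gradient and tending to infinity with $|x|$, such that
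$$F\cdot\nabla W\le C-cW-L,\qquad L(x)=\sup_{|y-x|\le1}\big(\|DF(y)\|+\|D^2F(y)\|\big).$$

**(H3)** $F$ has a hyperbolic stable limit cycle $\Gamma$, with basin $B$.

Poissonian impulses have $T_*=0$, and $T_*>0$ allows a dead time. The law $Q$ may be a single point mass. We scale time so that the period is $1$, parametrize $\Gamma$ by a solution $\gamma(\theta)$, and write $\Theta:B\to\mathbb R/\mathbb Z$ for the asymptotic phase.

Fix $e\ne0$ in the support of $Q$, and put $f_T(x)=\varphi_T(x+e)$. A *word* of length $n$ is a map
$$w_{\mathbf T}=f_{T_n}\circ\cdots\circ f_{T_1},\qquad \mathbf T\in(0,\infty)^n .$$
It is *admissible* if all $T_j>T_*$. With positive probability, $n$ steps of Eq. (1) approximate a given admissible word as closely as we like. To *wait* means to increase the last time in a word. If $w(\Gamma)\subset B$, the *phase map* of $w$ is $\Phi_w(\theta)=\Theta(w(\gamma(\theta)))$.

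### B. Results

**Theorem 1.** *Let $d=2$. Assume (H1)–(H3) and one of the following:*

*(I) $T_*=0$ and $\mathbb R^2\setminus B$ is bounded;*

*(II) $F$ is real-analytic and $\mathbb R^2\setminus B$ is a single point.*

*Let $J_n$ be the Jacobian of $n$ steps of Eq. (1). There is a number $\lambda$ such that $n^{-1}\log|J_nv|\to\lambda$ almost surely, for every initial state and every $v\neq0$. Moreover:*

*(a) There are no permanent clusters. For every finite set of initial states, the diameter of the ensemble has lower limit $0$ almost surely.*

*For any two distinct initial states, the distance $r_n=|x_n-y_n|$ behaves almost surely as follows.*

*(b) If $\lambda<0$, then $n^{-1}\log r_n\to\lambda$.*

*(c) If $\lambda=0$, then for each $\delta>0$ the fraction of steps with $r_n\ge\delta$ tends to $0$. However, $\limsup r_n\ge\delta_0$ for a constant $\delta_0>0$.*

*(d) If $\lambda>0$, the empirical distribution of $(x_n,y_n)$ converges weakly to an absolutely continuous probability measure $\mu$, independent of the initial states. There are $C,p>0$ with $\mu(|x-y|<\delta)\le C\delta^p$.*

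Thus almost sure synchrony is equivalent to $\lambda<0$, and synchrony on time average is equivalent to $\lambda\le0$.

Reference [3] assumes that the cycle attracts everything except some fixed points. Since $B$ has the fundamental group of a circle, a finite exceptional set forces $d=2$ and consists of one point. This is the geometry of case (II). Case (I) also allows other attractors inside the cycle.

**Theorem 2.** *Let $d\ge2$ and assume (H1)–(H3). Let $Y\supset\Gamma$ be closed and forward invariant under the flow and all impulses, for instance $Y=\mathbb R^d$. Suppose that*

*(i) every ergodic stationary measure on $Y$ has a negative top Lyapunov exponent;*

*(ii) any two points of $Y$ are taken into $B$ by a common admissible word;*

*(iii) some admissible word $w$ maps $\Gamma$ into $B$, and either $\Phi_w$ has degree zero or $\Phi_w'$ has no period in $(0,1)$.*

*Then $|x_n-y_n|\to0$ almost surely for all $x_0,y_0\in Y$.*

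### C. Examples

**1. Stuart–Landau oscillator.** The equation $\dot z=(1+ic_0)z-(1+ic_2)|z|^2z$, with $c_0\ne c_2$, satisfies (H2) with $W=\sqrt{1+|z|^2}$. Its cycle attracts all $z\ne0$. Theorem 1 therefore applies to every train satisfying (H1). Section VI proves the following addition.

**Corollary 3.** *For this oscillator with $T_*=0$, one has $\lambda<0$ if and only if the diameter of the image of every bounded set tends to $0$ almost surely.*

A monotonic phase model cannot show this collapse, since it maps the circle onto itself.

**2. FitzHugh–Nagumo oscillator.** Consider $\dot u=u-u^3/3-v+I$, $\dot v=\epsilon(u+a-bv)$ with $\epsilon,b>0$. Put $R=(1+u^2+v^2/\epsilon)^{1/2}$. Then $\dot R\le C-c(R+u^4/R)$ and $R+u^4/R\ge2u^2$, so a large multiple of $R$ satisfies (H2). Case (I) applies to Poissonian impulses whenever a hyperbolic cycle attracts its exterior. Exponents of both signs have been found numerically for this model [6].

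**3. A three-dimensional oscillator.** Apply impulses to the variable $s$ in
$$\dot z=(1+i)z-|z|^2z+iz\tanh(s)\frac{\operatorname{Re}z^2}{1+|z|^2},\qquad \dot s=-s .$$
Here (H2) and (H3) hold. The set $|z|=1$ is invariant, and $z\mapsto-z$ commutes with the flow and the impulses. Oscillators started at $(z,s)=(\pm1,0)$ stay at distance $2$, so Theorem 1(a) fails for $d=3$.

### D. Comments on the mechanism

In the last example the impulses slide the cycle along the phaseless line $z=0$, and the two remain linked. In the plane, enough impulses always unlink them. The phase map then has degree zero, so it identifies some pair of phases at any prescribed separation. This removes clusters. It also has a critical point, at which the tangent of the cycle is turned into an isochron. We show that this prevents the tangent dynamics from preserving any hidden constraint.

## III. Phase maps of bursts

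In this section $d=2$ and $\mathbb R^2\setminus B$ is bounded.

### A. Phase and amplitude

The isochrons are smooth, and the time-one map on a local isochron is smoothly linearizable [14]. Extending by the flow gives coordinates $(\Theta,\rho)$ on $B$, with $\Gamma=\{\rho=0\}$. For a tangent vector put $v_\Theta=d\Theta(v)$ and $v_\rho=d\rho(v)$. For some $\kappa>0$ the flow acts by
$$(\Theta,\rho,v_\Theta,v_\rho)\mapsto(\Theta+t,\ e^{-\kappa t}\rho,\ v_\Theta,\ e^{-\kappa t}v_\rho).\tag{2}$$
If $F$ is analytic, so is $\Theta$.

Let $E$ be the space of pairs $(x,v)$ with $v\neq0$, and $PE$ the space of pairs $(x,[v])$, where $[v]$ is the line through $v$. A hat denotes the induced map or vector field on these spaces. Put $p_0=(\gamma(0),\gamma'(0))$, and let $\hat\Gamma\subset PE$ be the curve of tangent lines of $\Gamma$. By Eq. (2), an orbit over $B$ with $v_\Theta\ne0$ accumulates at every point of $\hat\Gamma$.

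### B. Type 0 resetting

A *burst* of $k$ impulses is the translation by $ke$. It is a limit of words of length $k$, so any open condition achieved with bursts is also achieved by words.

**Lemma 4.** *Let $w$ be a word or a burst, and suppose $B$ contains the closed region bounded by $w(\Gamma)$. Then $\Phi_w$ is a real-valued periodic function with the following properties.*

*(a) For every $\delta$, the function $\Phi_w(\theta+\delta)-\Phi_w(\theta)$ has a zero. Unless $\delta$ is a period of $\Phi_w$, its range is a neighborhood of $0$.*

*(b) $\Phi_w$ is not constant.*

*(c) If $w$ is a burst, then for some $\theta$ the kernels of $d\Theta$ at $\gamma(\theta)$ and at $w(\gamma(\theta))$ differ.*

*Proof.* The region is simply connected, so $\Theta$ lifts to a real function on it. The function in (a) has mean zero, which proves (a).

If $\Phi_w$ were constant, the lift would have an interior critical point. This contradicts $d\Theta(F)=1$, and proves (b).

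Along $\Gamma$ we have $\nabla\Theta\cdot\gamma'=1$, so $\nabla\Theta$ winds once, like the tangent. Along $w(\Gamma)$ it has winding number zero, since it does not vanish inside. The two fields cannot be everywhere proportional, which proves (c). ∎

The lemma applies to the burst of $k$ impulses for every large $k$. We write $\Phi_k$ for its phase map.

### C. Steering by the timing of impulses

**Proposition 5.** *Under (I) or (II) the following hold.*

*(R1) For each compact $K$ there is $m$ such that, for all $x\in K$ and $v\neq0$, some admissible word of length $m$ takes $(x,v)$ to a point over $B$ with $v_\Theta\ne0$.*

*(R2) For some length, the map $\mathbf T\mapsto\hat w_{\mathbf T}(p_0)\in E$ has rank $4$ at an admissible $\mathbf T$.*

*(R3) Let $x\ne y$, and let $\mathcal C$ be the closure of the set of images of $(x,y)$ under admissible words. Then*
$$\Delta=\{\delta\in(0,1):(\gamma(0),\gamma(\delta))\in\mathcal C\}$$
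*contains an interval $(0,\varepsilon)$.*

Here we prove this for $T_*=0$. Section IV treats case (II).

*Proof of (R1).* A burst of $k_1$ impulses takes $K$ into $B$. After a long wait the point is close to $\Gamma$, at a phase of our choice. Its direction is close to the tangent of $\Gamma$ if $v_\Theta\neq0$, and to the isochron otherwise. In the first case choose a phase with $\Phi_k'\ne0$. In the second choose the phase of Lemma 4(c). A burst of $k$ impulses then gives $v_\Theta\ne0$. The length $m=k_1+k$ can be any large integer. ∎

*Proof of (R3).* We first show:

$(*)$ *Some word takes $x$ and $y$ into $B$ with a nonzero, arbitrarily small phase difference.*

Take both into $B$ by a burst. Wait until they are very near $\Gamma$, at phases given by the zero in Lemma 4(a), and apply $k$ impulses. The phase difference is now as small as we like. If it is exactly zero, wait again until both points are near the point $\gamma(\theta)$ of Lemma 4(c). They are distinct and lie on one isochron, so the direction joining them approaches $\ker d\Theta(\gamma(\theta))$. Another burst produces a small nonzero difference. This proves $(*)$.

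The set $\mathcal C$ is forward invariant under admissible words and under the flow. If it contains a pair in $B^2$, waiting shows that the phase difference of that pair lies in $\Delta\cup\{0\}$. In particular, if $w$ is admissible or a limit of admissible words, and $w(\Gamma)\subset B$, then
$$\delta\in\Delta\ \Longrightarrow\ \Phi_w(\theta+\delta)-\Phi_w(\theta)\in\Delta\cup\{0\}\pmod 1\quad\text{for all }\theta.\tag{3}$$
By $(*)$, $\Delta$ is infinite. The nonconstant function $\Phi_k$ has finitely many periods in $(0,1)$, so some $\delta\in\Delta$ is not a period. Lemma 4(a) and Eq. (3) finish the proof. ∎

*Proof of (R2).* Let $\mathcal G$ be the semigroup generated by the maps $\varphi_t$, $t\ge0$, and the translation by $e$. Let $\Omega\subset PE$ be the closure of the $\mathcal G$-orbit of $\hat\Gamma$. By (R1), the orbit of every point of $\Omega$ is dense in $\Omega$. For $p\in E$ put
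$$D(p)=\operatorname{span}\{(d\hat g)^{-1}\hat F(\hat gp):g\in\mathcal G\}.$$
Let $D_1$ and $D_0$ be its projections to $PE$ and to $\mathbb R^2$.

The three dimensions are unchanged by scaling $v$, are lower semicontinuous, and do not increase under $\mathcal G$. Hence they are constant over $\Omega$. Over $\Omega$ the three distributions are therefore continuous and invariant under $\mathcal G$.

The curve $c(\theta)=(\gamma(\theta)+ke,\gamma'(\theta))$ lies over $\Omega$ and is the image of an orbit of $\hat F$ under a burst. So it is tangent to $D$. Along it, $v_\Theta=\Phi_k'(\theta)$.

*Step 1: $\dim D_0=2$.* At a critical point of $\Phi_k$, the space $D_0$ contains $\gamma'$, on which $d\Theta=0$, and $F$, on which $d\Theta=1$.

*Step 2: $\dim D_1=3$.* Otherwise $D_1$ is a graph over $D_0$. In the chart $\sigma=v_\Theta/v_\rho$ it has the form
$$d\sigma=a_1\,d\Theta+a_2\,d\rho .$$
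For small $\rho_0$, the coefficients are bounded on the compact set $\Omega\cap\{|\rho|\le\rho_0,\ |\sigma|\le1\}$. By Eq. (2), the flow multiplies $\sigma,a_1,a_2$ by $e^{\kappa t},e^{\kappa t},e^{2\kappa t}$.

Take $\theta$ near a critical point of $\Phi_k$, so that $\sigma$ is small at $c(\theta)$. Flow until $|\sigma|=1$, or forever if $\sigma=0$. The bound just noted gives $|a_1|\le C|\sigma|$ and $|a_2|\le C\sigma^2$ at $c(\theta)$. Tangency now yields
$$|d\sigma/d\theta|\le C'|\sigma| .$$
By Gronwall's inequality, $\sigma$ vanishes near the critical point. The critical set of $\Phi_k$ is thus open, closed and nonempty. This contradicts Lemma 4(b).

*Step 3: $\dim D=4$.* Otherwise, in the chart $s=v_\rho/v_\Theta$, the space $D$ has the form
$$d\log|v_\Theta|=a_1\,d\Theta+a_2\,d\rho+a_3\,ds .$$
The flow multiplies $a_2$ and $a_3$ by $e^{\kappa t}$, while the point approaches $\hat\Gamma$, near which they are bounded. So $a_2=a_3=0$. Since $\hat F\in D$, also $a_1=0$. Along $c$ this means that $\Phi_k''=0$ wherever $\Phi_k'\ne0$. The periodic function $\Phi_k$ is then constant, again a contradiction.

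Finally we use the maximal-rank argument of control theory [15]. For a word $w$, let $S_w$ be the span of the vectors $\partial_{T_j}\hat w(p_0)$. Choose $w$ with $\dim S_w$ maximal. If $g\in\mathcal G$ has positive waiting times, then $gw$ is a word and $d\hat g\,S_w\subset S_{gw}$, with equality by maximality. Since $S_{gw}$ contains $\hat F$, and such $g$ approximate all of $\mathcal G$, we get $D(\hat wp_0)\subset S_w$. Hence $\dim S_w=4$. ∎

## IV. Effect of a dead time

We now prove Proposition 5 under (II). The results of Sec. III remain available for words that need not be admissible. Let $x_*$ be the phaseless point, which is the only equilibrium.

### A. Continuation in the waiting times

**Lemma 6.** *For each compact $K$ there is $n_0$ with the following property. For $n\ge n_0$ and any finite subset of $K$, the set $\mathcal O_n$ of all $\mathbf T\in(0,\infty)^n$ for which $w_{\mathbf T}$ takes this subset into $B$ is open, dense and connected.*

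*Proof.* It suffices to show that, for $x\in K$, the analytic set $\{w_{\mathbf T}(x)=x_*\}$ has codimension at least two. Its equation is
$$\varphi_{T_{n-1}}(y(\mathbf T'))=x_*-e,\qquad y(\mathbf T')=w_{\mathbf T'}(x)+e,\quad \mathbf T'=(T_1,\dots,T_{n-2}).\tag{4}$$
By (R1) and (R2) for unrestricted words, $y$ has rank two somewhere once $n$ is large, uniformly over $K$. By analyticity it has rank two almost everywhere. So the $\mathbf T'$ for which $y$ lies on the trajectory through $x_*-e$ form a null set.

Suppose Eq. (4) held on a hypersurface in the variables $(\mathbf T',T_{n-1})$. The $T_{n-1}$-derivative of its left side is $F(x_*-e)\ne0$, so that direction is not tangent to the hypersurface. The hypersurface would then project onto an open set of $\mathbf T'$, which is impossible. ∎

Consequently, an analytic function on $\mathcal O_n$ that is constant on an open set of admissible words is constant on all of $\mathcal O_n$.

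### B. Proof of Proposition 5 in case (II)

For (R1), take $m\ge n_0$ large. The final value of $v_\Theta$ is analytic on $\mathcal O_m$ and is not identically zero, by Sec. III. So it is nonzero at some admissible word. For (R2), a nonzero analytic minor cannot vanish on all admissible words.

For (R3), note that Eq. (3) still holds for admissible $w$. The set $\Delta$ is again infinite. Otherwise the phase difference of $w_{\mathbf T}(x)$ and $w_{\mathbf T}(y)$ would be constant on each $\mathcal O_n$, $n\geq n_0$, with a value in the finite set $\Delta\cup\{0\}$. This contradicts $(*)$, applied after $n_0$ arbitrary steps.

Next, some admissible word $w$ maps $\Gamma$ into $B$. If $x_*-e\notin\Gamma$, one step suffices. Otherwise use two steps, choosing $T_1>T_*$ so that the point $\varphi_{-T_1}(x_*-e)$ of $\Gamma$ is not on $\Gamma+e$.

Since $w$ is an orientation-preserving embedding of the plane, $\Phi_w$ has degree one if $w(\Gamma)$ encloses $x_*$, and degree zero otherwise. In the second case Lemma 4 applies, and we finish as in Sec. III.

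Suppose the degree is one. Call an admissible word *regular* if it maps $\Gamma$ into $B$ with degree one. We claim that no $\delta\in(0,1)$ satisfies
$$\Phi_{w'}(\theta+\delta)-\Phi_{w'}(\theta)=\delta\quad\text{for all }\theta\text{ and all regular }w'.\tag{5}$$
Repeating $w$ with long waits gives regular words of arbitrarily large length $n$, and regularity is an open condition on $\mathbf T$. For each $\theta$, Eq. (5) would therefore continue, modulo $1$, to the whole set $\mathcal O_n$ of the pair $\gamma(\theta),\gamma(\theta+\delta)$. Letting $\mathbf T\to0$ gives $\Phi_n(\theta+\delta)-\Phi_n(\theta)\equiv\delta \pmod 1$. This contradicts Lemma 4(a) and proves the claim.

If $\inf\Delta>0$, then $\Delta$ has a least element $\delta$. For regular $w'$, the left side of Eq. (5) is continuous in $\theta$, has mean $\delta$, and avoids $(0,\delta)$ by Eq. (3). It is therefore constant, contrary to the claim. So $\inf\Delta=0$.

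The claim also provides a regular word whose phase map is not a rotation, so that its derivative is somewhere less than $1$. By Eq. (3), there is $c>0$ such that $[(1-c)\delta,\delta]\subset\Delta$ for every small $\delta\in\Delta$. Iterating gives (R3). ∎

## V. Stability of the synchronized state

### A. Basic estimates

This subsection holds in any dimension. We write $\mathcal P$ for the transition operator of the chain under discussion. The constants $c,C>0$ and $q\in(0,1)$ may change from line to line.

Put $W_n=W(x_n)$ and $A_n=\int_0^{T_n}L(\varphi_t(x_n+e_n))\,dt$. By (H2),
$$W_{n+1}\le e^{-cT_n}W_n+C,\qquad A_n\le W_n-W_{n+1}+C(1+T_n).\tag{6}$$
Thus $\mathcal PW\le qW+C$. There are also $b\in(0,1)$, $C_0>0$ and a compact set $K_0$ such that
$$\mathbb E\,e^{bA_0+aW_1}\le\tfrac12e^{aW_0}+C_0\mathbf 1_{K_0}(x_0)\qquad(a=1,2).\tag{7}$$
Indeed, the left side divided by $e^{aW_0}$ is at most $C\,\mathbb E\exp[-(a-b)(1-e^{-cT_0})W_0+bCT_0]$. For small $b$ this is finite and tends to zero as $W_0\to\infty$.

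Let $\Lambda_n=A_0+\dots+A_{n-1}$. Impulses do not change the difference of two states, so Gronwall's inequality gives $\|J_n^{\pm1}\|\le e^{\Lambda_n}$ and
$$|y_n-x_n-J_n(y_0-x_0)|\le r_0e^{3\Lambda_n}|J_n(y_0-x_0)|\quad\text{if }r_0e^{3\Lambda_n}\le1.\tag{8}$$

We use three standard facts.

**(F1)** If $\Psi\ge0$ and $\mathcal P\Psi\le q\Psi+C$, then $\mathbb E\Psi_n$ is bounded, and the time averages of $\sqrt{\Psi_n}$ are almost surely bounded. If $\Psi$ has compact sublevel sets, the empirical distributions are almost surely tight, and their limit points are stationary. This follows from the strong law for martingales with $L^2$-bounded increments, applied to $\sqrt\Psi$ and to bounded continuous functions.

**(F2)** Suppose that, for all large $n$, the conditional probability of an event after $n$ steps is at least $h$ evaluated at the current state of a finite ensemble. If $h$ has a positive lower bound on each compact set, the event has probability one. This is Lévy's zero–one law, because by (F1) the ensemble almost surely visits some compact set infinitely often.

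**(F3)** Suppose the image of a point under an admissible word of length $n$ is a submersion as a function of $\mathbf T$. Then, for all starting points in a neighborhood, the $n$-step law dominates a fixed positive multiple of Lebesgue measure on a fixed open set. This follows from the inverse function theorem, with the starting point and the impulse vectors as parameters [16].

### B. Absence of clusters

**Lemma 7.** *Any finite set can be taken into any neighborhood $U$ of $\gamma(0)$ by an admissible word.*

*Proof.* Regard the set as a tuple. In the closure of its admissible images, choose a tuple with the fewest distinct entries. Suppose two entries differ. By (R3), admissible words take them into $B$ with phase differences tending to zero. After long waits their distance tends to zero, and by Eq. (6) all entries lie in a fixed compact set. A limit tuple then has fewer distinct entries, a contradiction. So all entries coincide. By (R1) and a wait, this point can be taken into $U$. ∎

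For open $U$, the probability that the whole ensemble lies in $U$ at some step is therefore positive. It is lower semicontinuous in the initial states, so it has a positive lower bound on compact sets. Now (F2) proves Theorem 1(a).

### C. Lyapunov exponent

Let $Z_n=(x_n,[J_nv])$ be the chain on $PE$, and let $S_n=\log|J_nv|$ for a unit vector $v$. By (R2), fact (F3) applies at $[p_0]$. By (R1) and lower semicontinuity, the chain enters the corresponding neighborhood at step $m$ with probability bounded below, for starting points over a given compact set. Hence, over each sublevel set of $W$, some power of $\mathcal P$ dominates a fixed nonzero measure.

Together with $\mathcal PW\le qW+C$, this is the hypothesis of Harris' theorem [17]. It gives a unique stationary measure $\pi$, and
$$|\mathcal P^n\psi-\pi(\psi)|\le Cq^nW\quad\text{whenever }|\psi|\le W.\tag{9}$$
The function $\xi(z)=\mathbb E_zS_1$ is continuous, and $|\xi|\le CW$. Define
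$$\lambda=\pi(\xi),\qquad g=\sum_{n\ge0}(\mathcal P^n\xi-\lambda).$$
Then $g$ is continuous, $|g|\le CW$, and
$$N_n=S_n-n\lambda+g(Z_n)-g(Z_0)$$
is a martingale with $L^2$-bounded increments. Since $\mathbb EW_n^2$ is bounded, $W_n/n\to0$. Thus $S_n/n\to\lambda$ almost surely from every starting point, which is the first assertion of Theorem 1.

We also need a modulus of continuity for $g$. Let $z,z'$ lie over the same point, at angle $\vartheta$. The corresponding values of $S_n$ differ by at most
$$\log(1+\vartheta e^{2\Lambda_n})\le\beta^{-1}\vartheta^\beta e^{2\beta\Lambda_n},\qquad 0<\beta\le1 .$$
For small $\beta$, Eqs. (6) and (9) give $|g(z)-g(z')|\le Ce^{W}(\vartheta^\beta C^n+q^n)$ for every $n$. Optimizing $n$ and decreasing $\beta$,
$$|g(z)-g(z')|\le Ce^W\vartheta^\beta.\tag{10}$$

### D. Distance between two oscillators

For a pair of distinct states put
$$u_n=\min(\log r_n,0),\qquad M_n=u_n+g(x_n,[y_n-x_n]),\qquad V_n=e^{2W_n}.$$
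We always have $|u_1-u_0|\le A_0$, and hence $|M_1-M_0|\le C(W_0+T_0)$. By Eq. (7),
$$\mathcal P(e^{pu}V)\le e^{pu}\big(\tfrac12V+C_0\mathbf 1_{K_0}\big)\qquad(|p|\le b).\tag{11}$$

Compare one step of the pair with one step of the tangent vector $y_0-x_0$, and put $\zeta=e^{u_0+3A_0}$. If $\zeta\le\frac12$, Eq. (8) bounds the errors in logarithmic length and in angle by $2\zeta$. Otherwise these errors are at most $2A_0$ and a right angle. By Eq. (10), for $0<\alpha\le\beta$,
$$|M_1-M_0-\lambda-N_1|\le C(1+A_0+e^{W_1})\zeta^\alpha .$$
Fix such an $\alpha$ with $3\alpha\le b/2$ and $\alpha|g|\le2W$. Equation (7) gives
$$|\mathcal PM-M-\lambda|\le Ce^{\alpha u+W}.\tag{12}$$
Below, $\tau$ is the first step with $u_n\ge-s$, for a level $s>0$ to be chosen.

### E. Nonzero exponent

Take a small $p$ with $p\lambda<0$, and put
$$\Psi=e^{pM}+|p|^{3/2}e^{pu}V .$$
For small $p$ we have $e^{pg}\le e^W$, so $\Psi$ is comparable to $e^{pu}V$. Expanding $e^{p(M_1-M_0)}$ to second order and using Eqs. (11) and (12),
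$$\mathcal P\Psi-\Psi\le e^{pu}\Big[p\lambda e^{pg}+C_0|p|^{3/2}\mathbf 1_{K_0}+\big(C|p|e^{\alpha u}+Cp^2-\tfrac12|p|^{3/2}\big)V\Big].$$
The first two terms have a negative sum when $p$ is small. Choosing $p$ first and then $s$, we obtain
$$\mathcal P\Psi\le q\Psi\quad\text{on }\{u<-s\}.\tag{13}$$

*Proof of Theorem 1(b).* Here $p>0$, so $\Psi$ has a positive lower bound on $\{u\ge-s\}$. If both states lie in a small neighborhood of $\gamma(0)$, then $\Psi$ is less than half this bound. By Eq. (13) and the supermartingale inequality, with probability at least $\frac12$ we then have $\tau=\infty$ and $\Psi_n\to0$. Lemma 7 and (F2) give $r_n\to0$ almost surely from every pair.

By (F1), the time average of the error in Eq. (12) now tends to zero. The martingale strong law gives $M_n/n\to\lambda$, and hence $u_n/n\to\lambda$. ∎

*Proof of Theorem 1(d).* Here $p<0$. On $\{u\ge-s\}$ we have $\mathcal P\Psi\le CV$. So, for large $C'$, the function $\Psi'=\Psi+C'V+W(y)$ satisfies $\mathcal P\Psi'\le q\Psi'+C$ on the whole space of distinct pairs. It has compact sublevel sets there, and $\Psi'\ge c\,r^{-|p|}$. By (F1), the empirical distributions are tight on this space and their limit points are stationary. Every stationary measure integrates $\Psi'$, which gives the power-law bound.

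It remains to prove uniqueness. As $\delta\to0$, the map
$$\mathbf T\mapsto\Big(w_{\mathbf T}(\gamma(0)),\ \delta^{-1}\big[w_{\mathbf T}(\gamma(\delta))-w_{\mathbf T}(\gamma(0))\big]\Big)$$
converges locally in $C^1$ to the map in (R2). So (F3) applies at $(\gamma(0),\gamma(\delta))$ for all small $\delta>0$. By (R3), the supports of any two ergodic stationary measures share such a pair. The two measures are then not mutually singular, so they coincide.

By (F3), this measure $\mu$ has a nonzero absolutely continuous part. That part is stationary, because the random maps are local diffeomorphisms. Hence it equals $\mu$. ∎

### F. Zero exponent

*Proof of Theorem 1(c).*

*Step 1: the tangent length fluctuates.* Suppose $\mathbb E_z|N_n|$ is bounded for some $z$. Then $N_n$ converges, and its increments tend to zero. Applying Eq. (9) to $\psi(z)=\mathbb E_z\min(1,|N_1|)$ gives $\pi(\psi)=0$.

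By continuity, $S_n=g(Z_0)-g(Z_n)$ then holds along every admissible word started in the support of $\pi$. This support contains $[p_0]$, by (R1). So the length of the final vector is determined by its position and direction. This contradicts (R2).

Thus $\mathbb E_z|N_n|$ increases to infinity. By lower semicontinuity and Dini's argument, it does so uniformly on compact sets. Since $\mathbb EN_n=0$ and $\mathbb E|g(Z_n)|\le CW_0$, also $\mathbb E_ze^{\alpha S_n}\to\infty$ uniformly on compact sets.

*Step 2: the nonlinear errors are summable.* Put $\eta=1/C_0$ and $K=\{\eta V\le8\}$. Choose $m$ with $\mathbb E_ze^{\alpha S_m}\ge3$ over $K$. By compactness and Fatou's lemma, there is $s>0$ such that $\mathcal P^me^{\alpha u}\ge2e^{\alpha u}$ when $x\in K$ and $u<-s$. Put
$$H=\sum_{j<m}\mathcal P^je^{\alpha u}-\eta e^{\alpha u}V .$$
Treating $x\in K$ and $x\notin K$ separately, Eq. (11) gives
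$$\mathcal PH-H\ge\tfrac14\eta e^{\alpha u}V\quad\text{on }\{u<-s\}.$$
Also $-\eta V\le H\le m$. Optional stopping, with Eq. (11) for the term $n=\tau$, yields
$$\mathbb E\sum_{n\le\tau}e^{\alpha u_n}V_n\le CV_0.\tag{14}$$
By Eq. (12), $M_{n\wedge\tau}$ is a martingale plus a process of expected total variation at most $CV_0$.

*Step 3: the pair always separates.* Since $e^{\alpha M}\le e^{\alpha u}V$, Eq. (14) shows that $\sup_nM_{n\wedge\tau}^+$ is integrable. Hence $M_{n\wedge\tau}$ has a finite limit almost surely. But on $\{\tau=\infty\}$, Eq. (14) forces $M_n\to-\infty$. So $\tau<\infty$ almost surely from every pair, and $\limsup r_n\ge e^{-s}$.

*Step 4: close pairs need infinite mean time to separate.* Suppose $\mathbb E\tau<\infty$. From $\mathcal PW\le qW+C$ we get $\mathbb E\sum_{n<\tau}W_n<\infty$, so optional stopping applies to $M$ and gives $M_0\ge\mathbb EM_\tau-CV_0$. We have $M_\tau\ge-s-CW_\tau$, and $\mathbb EW_\tau\le CV_0$ by Eq. (14). Therefore $u_0\ge-C'V_0$. It follows that $\mathbb E\tau=\infty$ whenever both states lie in a sufficiently small neighborhood $U$ of $\gamma(0)$.

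*Step 5: conclusion.* Suppose a stationary probability measure lives on distinct pairs. By Step 3 and Kac's formula, it is the occupation measure of the excursions from $\{u\ge-s\}$, and these have finite mean length. By Lemma 7 it gives positive mass to $U^2$. So an excursion visits $U^2$ with positive probability, which contradicts Step 4.

The diagonal and its complement are both invariant. Hence every stationary probability measure of the pair lives on the diagonal. By (F1), applied to $W(x)+W(y)$, so does every limit of the empirical distributions. This completes the proof of Theorem 1. ∎

## VI. Oscillators of higher dimension

### A. A contracting neighborhood

Under assumption (i) of Theorem 2, *some open neighborhood $U$ of $\gamma(0)$ shrinks to diameter zero with positive probability.* This is the usual stable manifold argument [4,9], which we include.

Let $Y_0\subset Y$ be the closure of the union of the supports of the $n$-step laws from $\gamma(0)$. By (F1) it carries an ergodic stationary measure. Start the chain in this measure, and choose $m$ with $\mathbb E\log\|J_m\|<0$. For the $j$-th block of $m$ steps, let $b_j$ be the norm of the Jacobian and $\ell_j$ the sum of the $A_n$.

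By Birkhoff's theorem, with positive probability $\Pi_j=b_0\cdots b_{j-1}$ decays exponentially and $\ell_j=o(j)$. Then $\sum_j\Pi_je^{3\ell_j}<\infty$. By Eq. (8), as long as $r_{jm}e^{3\ell_j}\le1$,
$$r_{(j+1)m}\le b_jr_{jm}\big(1+r_{jm}e^{3\ell_j}\big).$$
Induction gives $r_{jm}\le2r_0\Pi_j$ for all sufficiently small $r_0$. Within a block the distance grows by at most $e^{\ell_j}$.

So a random ball around $x_0$ shrinks. By countability, some fixed open ball meeting $Y_0$ shrinks with positive probability. A neighborhood of $\gamma(0)$ is carried into that ball with positive probability, which proves the assertion.

### B. Proof of Theorem 2

Let $\Delta^*\subset\mathbb R/\mathbb Z$ consist of those $\delta$ for which no pair $(\gamma(\theta),\gamma(\theta+\delta))$ is taken into $U^2$ by an admissible word. This set is closed and symmetric, and $0\notin\Delta^*$ by (iii).

A pair in $B^2$ whose phase difference is not in $\Delta^*$ can be taken into $U^2$ after a wait. Hence, for the word $w$ in (iii),
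$$\delta\in\Delta^*\ \Longrightarrow\ \Phi_w(\theta+\delta)-\Phi_w(\theta)\in\Delta^*\quad\text{for all }\theta .$$
If $\Phi_w$ has degree $k$, the lift of this difference has mean $k\delta$. So $k\delta\in\Delta^*$, and $k\delta$ is an interior point unless $\delta$ is a period of $\Phi_w'$. Suppose $\Delta^*$ is nonempty.

- If $k=0$, then $0\in\Delta^*$.
- If $|k|=1$, then by (iii) the set $\Delta^*$ is open and closed, so it is the whole circle.
- If $|k|\ge2$, then by (iii) the set $\Delta^*$ contains an interval. It is invariant under multiplication by $k$, so it is the whole circle.

Each case is a contradiction, so $\Delta^*$ is empty. By (ii), every pair in $Y$ can now be taken into $U^2$, and (F2) finishes the proof. ∎

### C. Proof of Corollary 3

The "if" part follows from Theorem 1. Conversely, let $\lambda<0$, so that Sec. VI A provides $U$. The phase of the Stuart–Landau oscillator is proportional to $\arg z-c_2\log|z|$, whose gradient tends to zero at infinity. A long burst therefore makes the phase nearly constant on any given bounded set, and a wait takes that set into $U$. So each set $\{W\le R\}$ shrinks with some probability $h(R)>0$, and $h$ is nonincreasing.

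By Eq. (6), the $n$-th image of a bounded set lies in $\{W\le R_n\}$, where $R_{n+1}=e^{-cT_n}R_n+C$. Since $\liminf R_n<\infty$ almost surely, Lévy's zero–one law shows that the set shrinks almost surely. ∎

## VII. Summary

We considered planar oscillators under common additive impulses, assuming (H1)–(H3) and either (I) or (II). For all of them, the local criterion of Ref. [3] is also global when the exponent is computed for the full system. Synchrony, intermittency and desynchronization correspond exactly to $\lambda<0$, $\lambda=0$ and $\lambda>0$, and permanent clusters do not occur.

The reason is that a burst unlinks the cycle from the phaseless set. For analytic oscillators this constrains the dynamics even when a dead time forbids bursts, and however accurate the phase reduction is over a single step.

The theorem does not compute the sign of $\lambda$ or bound the lifetime of transient clusters. In higher dimensions we obtained only a sufficient condition for synchrony, and we have not verified its hypotheses for the Hodgkin–Huxley model.

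## References

[1] Z. F. Mainen and T. J. Sejnowski, Science **268**, 1503 (1995).

[2] J. Teramae and D. Tanaka, Phys. Rev. Lett. **93**, 204103 (2004).

[3] H. Nakao, K. Arai, K. Nagai, Y. Tsubo and Y. Kuramoto, Phys. Rev. E **72**, 026220 (2005); arXiv:nlin/0505029.

[4] Y. Le Jan, Ann. Inst. H. Poincaré Probab. Statist. **23**, 111 (1987).

[5] H. Nakao, K. Arai and Y. Kawamura, Phys. Rev. Lett. **98**, 184101 (2007).

[6] K. Arai and H. Nakao, arXiv:0802.3758 and arXiv:0903.2112.

[7] J. Newman, Ergodic Theory Dynam. Systems **38**, 1857 (2018); arXiv:1408.5599.

[8] K. K. Lin and L.-S. Young, Nonlinearity **21**, 899 (2008); arXiv:0705.3294.

[9] F. Flandoli, B. Gess and M. Scheutzow, Probab. Theory Related Fields **168**, 511 (2017).

[10] P. H. Baxendale and D. W. Stroock, Probab. Theory Related Fields **80**, 169 (1988); P. H. Baxendale, in *Spatial Stochastic Processes* (Birkhäuser, 1991), p. 189.

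[11] V. P. H. Goverse, A. J. Homburg and J. S. W. Lamb, arXiv:2503.08244.

[12] A. T. Winfree, *The Geometry of Biological Time* (Springer, 1980).

[13] J. Buescu and H. M. Oliveira, arXiv:2610.15686.

[14] J. Guckenheimer, J. Math. Biol. **1**, 259 (1975); S. Sternberg, Duke Math. J. **24**, 97 (1957).

[15] A. J. Krener, SIAM J. Control **12**, 43 (1974).

[16] Y. Bakhtin and T. Hurth, Nonlinearity **25**, 2937 (2012); M. Benaïm, S. Le Borgne, F. Malrieu and P.-A. Zitt, Ann. Inst. H. Poincaré Probab. Statist. **51**, 1040 (2015).

[17] M. Hairer and J. C. Mattingly, in *Seminar on Stochastic Analysis, Random Fields and Applications VI* (Birkhäuser, 2011), p. 109.
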